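# A two-thirds threshold for irregular parameters in algorithms for the minimum norm solution of hierarchical fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $C$ be a bounded closed convex subset of a real Hilbert space. He and Guo gave two explicit algorithms for the minimum norm solution of a hierarchical fixed point problem on $C$. They proved strong convergence under a linear error bound, for very slowly varying parameters. We study how irregular the parameters may be. Let the regularization weight be $n^{-a}$ and the upper level weight be $n^{-b}+\sigma_nn^{-c}$, where $a/2<b<a\le1$, $c\ge b$, and the $\sigma_n\in[-\frac12,\frac12]$ are i.i.d., centered and nondegenerate.

If $c>2a/3$, almost every such sequence makes both algorithms converge strongly to the minimum norm solution of every problem that satisfies the error bound and has averaging weights $\omega_n=O(n^{-4a/3})$. If $c<2a/3$, then for almost every such sequence there is an infinite-dimensional problem of this kind, depending on the sequence, on which both algorithms converge from suitable starting points to a solution that is not of minimum norm. The case $c=2a/3$ is left open. The conditions of He and Guo require $c>a+2b$.

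**Key–Words:** Hierarchical fixed point, Minimum norm, Error bound, Control conditions, Counterexample, Strong convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, bounded, closed and convex, and $P_C$ is the metric projection onto $C$. The mappings $S,T_1,T_2,\ldots:C\to C$ are nonexpansive, and $F=\bigcap_kFix(T_k)\neq\emptyset$. The hierarchical fixed point problem is to find

$$x\in F\quad\text{with}\quad\langle x-Sx,\,x-y\rangle\le0\quad\forall y\in F.\tag{1}$$

We write $\Omega$ for its solution set. Given a $\rho$-contraction $f:C\to H$, let $x^*$ be the fixed point of $P_\Omega f$. For $f=0$ this is the minimum norm solution of (1).

Let $\omega_k>0$ have sum one, and put $L_n=\sum_{k\le n}\omega_kT_k\big/\sum_{k\le n}\omega_k$. He and Guo [1] studied two algorithms, which in a common notation read

$$x_{n+1}=P_C\big[\varepsilon_nf(x_n)+(\beta_n-\varepsilon_n)Sx_n+(1-\beta_n)L_nx_n\big],\tag{2}$$

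$$x_{n+1}=\beta_nSx_n+(1-\beta_n)L_nP_C\big[\varepsilon_nf(x_n)+(1-\varepsilon_n)x_n\big].\tag{3}$$

They proved that $x_n\to x^*$ under the error bound

$$\|x-L_nx\|\ge\gamma\,d(x,F)\quad\forall x\in C,\tag{4}$$

with $\gamma>0$ independent of $n$, the size conditions

$$\frac{\varepsilon_n}{\beta_n}\to0,\qquad\frac{\beta_n^2}{\varepsilon_n}\to0,\qquad\sum_n\varepsilon_n=\infty,\qquad\frac{\omega_n}{\varepsilon_n\beta_n}\to0,\tag{5}$$

and the slow variation conditions

$$\frac{\varepsilon_n-\varepsilon_{n-1}}{\varepsilon_n\beta_n}\to0,\qquad\frac1{\varepsilon_n}\Big(\frac1{\beta_n}-\frac1{\beta_{n-1}}\Big)\to0.\tag{6}$$

Schemes of this type go back to Maingé and Moudafi [2], and were developed in [3–5]. Slow variation is still assumed in recent work. For instance, Shafiei, Kungurtsev and Marecek [6, Theorem 19], who treat proximal gradient mappings in finite dimension, require the last quantity in (6) to be bounded. For the role of variation conditions in Halpern's iteration, see [7, 8]. Nonexpansive iterations with random errors are studied in [9, 10], where the mapping is fixed before the errors are drawn.

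The theorems of [1] give a stronger kind of guarantee: one parameter sequence works for all problems. We ask how far (6) can be relaxed without losing this guarantee. Consider

$$\varepsilon_n=n^{-a},\qquad\beta_n=n^{-b}+\sigma_nn^{-c},\qquad0<b<a,\quad c\ge b,\quad|\sigma_n|\le\tfrac12.\tag{7}$$

The algorithms start at any fixed index $n_0$ from which $0<\varepsilon_n<\beta_n<1$ for every choice of $\{\sigma_n\}$. The first three conditions in (5) then say that $a/2<b<a\le1$.

Call a problem *regular* if (4) holds for all large $n$ and $\omega_n=O(n^{-4a/3})$. This condition on $\omega_n$ follows from (5). Call the parameters (7) *admissible* for an algorithm if $x_n\to x^*$ for every regular problem, every $f$ and every starting point. Call $\{\sigma_n\}$ a *noise sequence* if its terms are i.i.d. in $[-\frac12,\frac12]$, with mean zero and variance $\varsigma^2>0$.

For a noise sequence, (6) holds only if $a+b<1$ and $c>a+2b$. We prove the following in the whole range $a/2<b<a\le1$.

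| Guarantee | Condition on $c\ge b$ |
|---|---|
| Each regular problem is solved for almost every noise sequence | none |
| **Almost every noise sequence is admissible** | **true if $c>2a/3$, false if $c<2a/3$** |
| Every sequence in $[-\frac12,\frac12]$ is admissible | $c>a$ |

The middle row is the main result (Theorems 6 and 8). The other rows are short consequences and examples, included for comparison. We are not aware of an earlier occurrence of this threshold for hierarchical iterations.

The proofs borrow several classical ideas. Prescribing an orbit and then building a mapping around it follows Genel and Lindenstrauss [11]; see also Hundal [12], who uses projections, and Bauschke and Tung [13]. Testing nonexpansiveness against a mean of iterates is due to Baillon [14]. Lemma 5 is in the spirit of van der Corput's differencing method.

We use the following notation.

- $N_F(p)=\{v:\langle v,y-p\rangle\le0\ \forall y\in F\}$ is the normal cone at $p\in F$.
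- $D_R(x,y)=\|x-y\|^2-\|Rx-Ry\|^2$, which is nonnegative if $R$ is nonexpansive.
- $A\lesssim B$ means $A=O(B)$. Intervals of indices consist of integers.

## 2 Preliminaries

We need two elementary facts. If $p\in F$ and $v\in N_F(p)$, then

$$\langle v,x-p\rangle\le\|v\|\,d(x,F).\tag{8}$$

If $R=(1-\lambda)R'+\lambda R''$, then

$$D_R(x,y)=(1-\lambda)D_{R'}(x,y)+\lambda D_{R''}(x,y)+\lambda(1-\lambda)\|(R''-R')x-(R''-R')y\|^2.\tag{9}$$

**Lemma 1** [15] *A nonexpansive self-mapping $R$ of a nonempty bounded closed convex subset of $H$ has a nonempty closed convex fixed point set. If $y_n$ converges weakly to $y$ and $y_n-Ry_n\to0$, then $Ry=y$.*

In particular, $\Omega=\{x\in F:x=P_FSx\}$ is nonempty, closed and convex. The next lemma is the usual Browder–Tikhonov argument; compare [3].

**Lemma 2** *For $\mu>0$ there is $p_\mu\in F$ with $Sp_\mu-p_\mu+\mu(f(p_\mu)-p_\mu)\in N_F(p_\mu)$. Moreover, $p_\mu\to x^*$ as $\mu\to0$.*

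**Proof:** Take the fixed point of the contraction $P_F\circ(S+\mu f)/(1+\mu)$ of $F$. Since $Sx^*-x^*\in N_F(x^*)$ and $I-S$ is monotone, we get $\langle p_\mu-f(p_\mu),p_\mu-x^*\rangle\le0$. Hence

$$(1-\rho)\|p_\mu-x^*\|^2\le\langle f(x^*)-x^*,p_\mu-x^*\rangle.$$

Also $p_\mu-P_FSp_\mu\to0$, so all weak cluster points lie in $\Omega$ by Lemma 1. The upper limit of the right side is therefore at most zero. □

**Lemma 3** *(i) (Azuma–Hoeffding [16]) If $\xi_j$ are real martingale differences with $|\xi_j|\le r_j$ for constants $r_j$, then for $t>0$*

$$\mathbb P\Big(\Big|\sum\xi_j\Big|>t\Big(\sum r_j^2\Big)^{1/2}\Big)\le2\exp(-t^2/2).$$

*(ii) (Hanson–Wright, see [17]) There is an absolute constant $\kappa_0>0$ such that, for a noise sequence, a real form $Q=\sum r_{ij}\sigma_i\sigma_j$ and $t\ge1$,*

$$\mathbb P\Big(|Q-\mathbb EQ|>t\Big(\sum r_{ij}^2\Big)^{1/2}\Big)\le2\exp(-\kappa_0t).$$

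By truncation, both statements extend to infinite sums with absolutely summable coefficients.

**Lemma 4** *For a noise sequence, almost surely there is a constant $M$ such that*

$$\Big|\sum_{j\in J}\sigma_jz^j\Big|+\Big|\sum_{j\in J}\sigma_j\sigma_{j+r}\Big|\le M\sqrt{|J|\log\nu}\tag{10}$$

*for all integers $\nu\ge2$, all intervals $J\subset[1,\nu]$, all $1\le r\le\nu$ and all complex $z$ with $|z|=1$.*

**Proof:** Both sums are sums of bounded martingale differences. For the second, use the $\sigma$-fields generated by $\{\sigma_i:i\le j+r\}$. Replacing $z$ by the nearest root of unity of order $\nu^2$ changes the first sum by $O(1)$. This leaves $O(\nu^4)$ sums for each $\nu$. Apply Lemma 3(i) with $t=4\sqrt{\log\nu}$ to real and imaginary parts, and use the Borel–Cantelli lemma. □

The last lemma limits the correlation of an approximate orbit with a sequence like that in (10).

**Lemma 5** *Let $R:C\to C$ be nonexpansive. Let $y_1,\dots,y_{2h-1}\in C$ satisfy $\|y_i\|\le M$ and $\|y_{i+1}-Ry_i\|\le M/h$. Let $\theta_0,\dots,\theta_{h-1}$ be real numbers with sum zero such that*

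$$\Big|\sum_j\theta_jz^j\Big|\le B,\qquad\Big|\sum_{j\in J}\theta_j\theta_{j+r}\Big|\le B$$

*for all $|z|=1$, all $r\ge1$ and all intervals $J\subset[0,h-1-r]$. Then*

$$\Big\|\sum_j\theta_jy_{j+1}\Big\|^2\le8M^2B^2+B\sum_{i<i'}D_R(y_i,y_{i'}).$$

**Proof:** Put $Y_k=\sum_j\theta_jy_{j+k}$ and $\tilde Y_k=\sum_j\theta_jRy_{j+k}$ for $1\le k\le h$. By Plancherel's theorem, convolution with $\theta$ has norm at most $B$ on $\ell^2(\mathbb Z;H)$. Thus

$$\sum_{k\le h}\|Y_k\|^2\le2hM^2B^2,\qquad\sum_{k<h}\|Y_{k+1}-\tilde Y_k\|^2\le2M^2B^2/h.$$

Choose $l\le h$ with $\|Y_l\|^2\le2M^2B^2$, and write

$$\|Y_1\|^2=\|Y_l\|^2+\sum_{k<l}\big(\|\tilde Y_k\|^2-\|Y_{k+1}\|^2\big)+\sum_{k<l}\big(\|Y_k\|^2-\|\tilde Y_k\|^2\big).$$

The first sum is at most $6M^2B^2$ by the Cauchy–Schwarz inequality. Since $\sum_j\theta_j=0$,

$$\|Y_k\|^2-\|\tilde Y_k\|^2=-\sum_{j<j'}\theta_j\theta_{j'}D_R(y_{j+k},y_{j'+k}).$$

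After summation over $k<l$, the nonnegative number $D_R(y_i,y_{i+r})$ has coefficient $-\sum_{j\in J}\theta_j\theta_{j+r}$ for some interval $J$. This coefficient is at most $B$. □

## 3 Main results

We begin with the example. Its main ingredient is a metric projection followed by a linear isometry.

**Theorem 6** *Let $a/2<b<a\le1$ and $b\le c<2a/3$, and let $\{\sigma_n\}$ in (7) be a noise sequence. Almost surely there is a regular problem in a separable Hilbert space, with $f=0$ and all $T_k$ equal, which has the following properties.*

*(i) The minimum norm solution of (1) is $0$.*

*(ii) Each of (2) and (3), started at the index $n_0$ from a suitable point, converges strongly to a solution of (1) of norm one.*

**Proof:** Extend $\{\sigma_n\}$ to all $n\in\mathbb Z$ by independent copies. By Fubini's theorem, it suffices to treat almost every extended sequence. Take $\omega_k=2^{-k}$. The proof has six steps.

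**Step 1.** We choose the space.

Let $H_0$ be the complex space $L^2([\pi/2,3\pi/2],d\vartheta/\pi)$, regarded as a real Hilbert space. Let $H=\mathbb Re_0\oplus H_0$ with $\|e_0\|=1$. Let $U$ be the linear isometry that fixes $e_0$ and multiplies elements of $H_0$ by $\exp(i\vartheta)$. Then $\|y-Uy\|\ge\sqrt2\|y\|$ on $H_0$.

Let $v\in H_0$ be the constant function $1$, and let $w=1/(1-\exp(i\vartheta))\in H_0$, so that $Uw+v=w$. Direct integration gives

$$\langle U^jv,U^kv\rangle=g(j-k),\qquad g(0)=1,\qquad|g(s)|\le\frac2{\pi|s|}\quad(s\ne0),\tag{11}$$

with $g$ even. Parseval's identity on the full circle gives, for real $\chi\in\ell^2(\mathbb Z)$,

$$\Big\|\sum_k\chi(k)U^kv\Big\|^2\le2\|\chi\|_2^2,\qquad\sum_k\langle U^kv,w\rangle^2\le2\|w\|^2.\tag{12}$$

**Step 2.** We prescribe an orbit.

Fix $0<\zeta<2a/3-c$. Since $c>a/2$, we have $\zeta<a/6$. Put

$$\delta_n=n^{-c},\qquad\eta_n=n^{-a/3-\zeta},\qquad\lambda_n=\tfrac12n^{-2a/3},\qquad q_n=1-\lambda_n.$$

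Then

$$\delta_n=o(\eta_n),\qquad\lambda_n\eta_n=\tfrac12n^{-\zeta}\varepsilon_n,\qquad\varepsilon_n=o(\eta_n\delta_n).\tag{13}$$

For $k\in\mathbb Z$ define $\phi_n(k)=(\eta_n+\delta_n1_{\{k\ge0\}})q_n^{|k|}$ and

$$\psi_n(k)=\phi_n(k-1)-\phi_n(k)+\delta_n1_{\{k=0\}}=\begin{cases}\lambda_n(\eta_n+\delta_n)q_n^{k-1},&k\ge1,\\-\lambda_n\eta_nq_n^{|k|},&k\le0.\end{cases}$$

For all $m,n\ge1$,

$$\|\phi_n\|_2+\|\psi_n\|_2\lesssim n^{-\zeta},\qquad\|\psi_n\|_\infty\lesssim n^{-\zeta}\varepsilon_n,\qquad\|\phi_m-\phi_n\|_2\lesssim\frac{|m-n|}n.\tag{14}$$

The first two bounds follow from the formulas. For the third, regard $n$ as a real variable. Then $|\partial_n\phi_n(k)|\lesssim n^{-1}\eta_n(1+|k|\lambda_n)q_n^{|k|}$, so $\|\partial_n\phi_n\|_2\lesssim1/n$. This settles $m\ge n/2$, and for $m<n/2$ the first bound suffices.

Summing geometric series and using (13), we find

$$A_n:=\sum_k\psi_n(k)\phi_n(k)=\frac{q_n(\eta_n+\delta_n)^2-\eta_n^2}{1+q_n}-\lambda_n\eta_n\delta_n\sim\eta_n\delta_n.\tag{15}$$

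Define

$$p_n=e_0+n^{-b}w+\sum_k\phi_n(k)\sigma_{n-1-k}U^kv,\qquad u_n=\sum_k\psi_n(k)\sigma_{n-1-k}U^kv.$$

By (12) and (14), $p_n\to e_0$ and $u_n\to0$. Furthermore,

$$Up_n+\beta_nv=e_0+n^{-b}w+\sum_k\big(\phi_n(k-1)+\delta_n1_{\{k=0\}}\big)\sigma_{n-k}U^kv.$$

The vector $p_{n+1}+u_{n+1}$ is given by the same expression with $(n+1)^{-b},\phi_{n+1},\delta_{n+1}$ in place of $n^{-b},\phi_n,\delta_n$. The difference is $O(1/n)$ by (12) and (14). Since $a\le1$, there is $M_0$ with

$$\|Up_n+\beta_nv-p_{n+1}-u_{n+1}\|\le M_0\varepsilon_{n+1}.\tag{16}$$

**Step 3.** We show that almost surely, uniformly in $m\ge1$,

$$\langle u_n,p_m\rangle=\varsigma^2g(m-n)A_n+O(\varepsilon_n).\tag{17}$$

We have $\langle u_n,p_m\rangle=m^{-b}\langle u_n,w\rangle+Q_{nm}$, where

$$Q_{nm}=\sum_{k,k'}\psi_n(k)\phi_m(k')g(k-k')\,\sigma_{n-1-k}\sigma_{m-1-k'}.$$

The coefficients of the linear form $\langle u_n,w\rangle$ have $\ell^2$ norm $O(n^{-\zeta}\varepsilon_n)$, by (12) and (14). Those of $Q_{nm}$ have $\ell^2$ norm at most

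$$\|\psi_n\|_\infty\|\phi_m\|_2\|g\|_2\lesssim(nm)^{-\zeta}\varepsilon_n.$$

Apply Lemma 3 with $t=n^\zeta$ and $t=(nm)^\zeta$, respectively. The exceptional probabilities are summable over $n$ and over $(n,m)$. So almost surely $\langle u_n,w\rangle$ and $Q_{nm}-\mathbb EQ_{nm}$ are $O(\varepsilon_n)$, uniformly in $m$.

With $s=m-n$, the mean is $\mathbb EQ_{nm}=\varsigma^2g(s)\sum_k\psi_n(k)\phi_m(k+s)$. The last sum differs from $A_n$ by at most

$$\|\psi_n\|_2\|\phi_m-\phi_n\|_2+|s|\,\|\psi_n\|_\infty\sum_k|\phi_n(k+1)-\phi_n(k)|\lesssim|s|\varepsilon_n.$$

Since $|sg(s)|\le2/\pi$, this proves (17). From now on we fix a sequence for which (17) holds.

**Step 4.** We define the mappings.

Let $K$ be the closed convex hull of $\pm2e_0$ and all the $p_m$. Let $C$ be the closed ball of radius $2$ about $0$, and put

$$Tx=UP_Kx,\qquad Sx=P_C(Tx+v).$$

Both mappings are nonexpansive. They map $C$ into $C$, since $0\in K$. Take $T_k=T$, so that $L_n=T$.

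Let $x=se_0+y\in C$ with $y\in H_0$. Then $se_0\in K$, so $\|x-P_Kx\|\le\|y\|$ and

$$\|x-Tx\|\ge\|x-Ux\|-\|x-P_Kx\|\ge(\sqrt2-1)\|y\|.$$

Also $T(se_0)=se_0$. Hence $F=[-2e_0,2e_0]$, and (4) holds with $\gamma=\sqrt2-1$. At $x=0$ and at $x=e_0$ we have $Sx-x=v$, which is orthogonal to $F$. So both points solve (1), and $x^*=0$.

**Step 5.** We show that the prescribed orbit captures the iterates.

For each $M$ and all sufficiently large $n$,

$$P_K(p_n+u_n+r)=p_n\qquad\text{whenever }\|r\|\le M\varepsilon_n.\tag{18}$$

Indeed, let $y=\pm2e_0$, or let $y=p_m$ with $m\ne n$. By (11), (17) and the boundedness of $K$,

$$\langle u_n+r,y-p_n\rangle\le-\varsigma^2(1-2/\pi)A_n+O(\varepsilon_n),$$

uniformly in $y$. The right side is negative for large $n$, by (13) and (15). Hence $\langle u_n+r,y-p_n\rangle\le0$ on all of $K$, which is (18).

Choose $n_1>n_0$ so large that, for $n\ge n_1$, (18) holds with $M=M_0+6$, both $Up_n+v$ and $p_n+u_n$ lie in $C$, and $\varepsilon_{n-1}\le\frac12$. Suppose that $n\ge n_1$, $x_n\in C$ and

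$$\|x_n-p_n-u_n\|\le(M_0+4)\varepsilon_n.\tag{19}$$

Then $Tx_n=T((1-\varepsilon_n)x_n)=Up_n$ and $Sx_n=Up_n+v$. Algorithm (3) gives $x_{n+1}=Up_n+\beta_nv$. Algorithm (2) gives the same point minus $\varepsilon_nSx_n$, a vector of norm at most $4\varepsilon_{n+1}$. By (16), inequality (19) holds at $n+1$ in both cases.

Thus (19) at $n=n_1$ implies $x_n\to e_0$.

**Step 6.** We arrange for the iteration to start at $n_0$.

We add a coordinate that counts down to $n_1$. Put $\bar x=p_{n_1}+u_{n_1}$ and, for $t\ge0$,

$$\chi(t)=\cos\frac{\min\{t,2\pi\}}4,\qquad\mu(t)=\tfrac12\max\{t-4\pi,0\}.$$

On $\hat C=C\times[0,t_{\max}]$, with $t_{\max}$ chosen below, define

$$\hat R(x,t)=\big(\chi(t)Rx+(1-\chi(t))\bar x,\ \mu(t)\big),\qquad R\in\{S,T\}.$$

Let $(x,t)$ move along a segment at unit speed. Since $\|Rx-\bar x\|\le4$, its image has speed at most $\cos(t/4)\|\dot x\|+\sin(t/4)|\dot t|\le1$ where $t\le2\pi$, and at most $\frac12$ elsewhere. So $\hat S$ and $\hat T$ are nonexpansive self-mappings of $\hat C$.

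If $r=\|(x,t)-\hat T(x,t)\|$, then $t\le2r$ and $\|x-Tx\|\le r+4(1-\chi(t))\le3r$. Hence $Fix(\hat T)=F\times\{0\}$, and $\hat T$ satisfies (4) with a smaller constant. On the slice $t=0$ the mappings are unchanged, so $(0,0)$ and $(e_0,0)$ solve the new problem.

In either algorithm, $t_{n+1}$ is a function of $t_n$ alone, and this function maps $[0,\infty)$ onto itself. We can therefore choose $t_{n_0}$ so that $t_{n_1-1}=4\pi$. Take $t_{\max}$ larger than both choices. At step $n_1-1$, both mappings return $(\bar x,0)$. Then $t_{n_1}=0$, and $x_{n_1}$ is $\bar x$ or $(1-\varepsilon_{n_1-1})\bar x$. So (19) holds at $n_1$, and the iterates converge to $(e_0,0)$. □

**Remark 7** *The exponent has an informal explanation. The point $p_n$ stores about $n^{2a/3}$ past and future values of the noise, each with amplitude about $n^{-a/3}$. Its correlation with the current value supplies a gain of about $n^{-a/3-c}$ per step. For $c<2a/3$ this outweighs the regularization, whose effect is $n^{-a}$.*

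Next we show that no regular problem can exploit a noise sequence when $c>2a/3$.

**Theorem 8** *Let $a/2<b<a\le1$, $c\ge b$ and $c>2a/3$. If $\{\sigma_n\}\subset[-\frac12,\frac12]$ satisfies (10), then the parameters (7) are admissible for both (2) and (3). In particular, this holds for $\sigma_n\equiv0$ and for almost every noise sequence.*

**Proof:** Fix a regular problem, and let $\{x_n\}$ come from either algorithm. For a large integer $\nu$ put

$$\varepsilon=\nu^{-a},\quad\beta=\nu^{-b},\quad\delta=\nu^{-c},\quad h=\lceil\varepsilon^{-2/3}\rceil,\quad\mathcal I=[\nu,\nu+1/\varepsilon].$$

All indices below lie in $[\nu,3\nu]$, where $\varepsilon_n$ and $\beta_n$ are comparable with $\varepsilon$ and $\beta$. The symbols $O$ and $o$ refer to $\nu\to\infty$ and are uniform in the other indices. The hypotheses give

$$1/\nu\le\varepsilon,\qquad\beta^2=o(\varepsilon),\qquad h\delta\sqrt{\log\nu}\to0,\qquad h^2\beta/\nu\lesssim\varepsilon^{1/6}\to0.\tag{20}$$

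Let $J_t=[t,t+2h-1]$, and let $\operatorname{Av}_t$ denote the average over $n\in J_t$. The proof again has six steps.

**Step 1.** We freeze the mappings on each $J_t$.

Put $R_n=(1-\beta_n)L_n+\beta_nS$. In both algorithms,

$$x_{n+1}=R_nx_n+O(\varepsilon).\tag{21}$$

Let $t\in\mathcal I$ and $n\in J_t$. By (20), $|\beta_n-\beta_t|=o(1/h)$. Also $L_n=(1-\lambda)L_t+\lambda L'$, where $L'$ is a convex combination of the $T_k$ and $\lambda\lesssim h\varepsilon^{4/3}\lesssim1/h$. Both $L_t$ and $L'$ fix $F$ pointwise. Consequently, for $x\in C$,

$$\|L_nx-L_tx\|\lesssim\frac{d(x,F)}h,\qquad\|R_nx-R_tx\|\lesssim\frac1h,\qquad\|x_{n+1}-R_tx_n\|\lesssim\frac1h.\tag{22}$$

For large $\nu$, each of $S,T_1,T_2,\ldots$ has in $R_n$ at least a quarter of its weight in $R_t$. So $R_n=\frac14R_t+\frac34R'$ with $R'$ nonexpansive. Two applications of (9) give

$$\beta\|(S-L_t)x-(S-L_t)y\|^2\lesssim D_{R_t}(x,y)\le4D_{R_n}(x,y).\tag{23}$$

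**Step 2.** We introduce a quantity that controls the orbit on $J_t$.

Let $m_t=\operatorname{Av}_tx_n$, so that $m_{t+1}=\operatorname{Av}_tx_{n+1}=m_t+O(1/h)$. Let $v^*=Sx^*-x^*\in N_F(x^*)$. Define

$$X_t=\varepsilon+\operatorname{Av}_t\big[D_{R_n}(x_n,m_t)+D_{R_n}(x_n,x^*)+\|m_{t+1}-R_nm_t\|^2\big],\qquad\mathcal X=\sum_{t\in\mathcal I}X_t.$$

Then $\mathcal X\ge1$ and $\sum_{t\in\mathcal I}\sqrt{\varepsilon X_t}\le\sqrt{2\mathcal X}$. We claim that

$$d(m_t,F)^2+d(m_{t+1},F)^2\lesssim X_t,\qquad\beta\|(S-L_t)m_t-v^*\|^2\lesssim X_t,\tag{24}$$

$$\sum_{n,n'\in J_t}D_{R_t}(x_n,x_{n'})\lesssim h^2X_t.\tag{25}$$

By (4), $\gamma d(m_t,F)\le\|m_{t+1}-R_nm_t\|+O(1/h+\beta)$. Squaring and averaging gives the first bound in (24). For the second, apply (23) to the pairs $(x_n,m_t)$ and $(x_n,x^*)$, and note that $(S-L_t)x^*=v^*$.

The average of $D_{R_t}(x_n,x_{n'})$ over $J_t\times J_t$ equals

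$$2\operatorname{Av}_tD_{R_t}(x_n,m_t)+2\|\operatorname{Av}_tR_tx_n-R_tm_t\|^2.$$

This is $O(X_t)$ by (22) and (23), which proves (25).

**Step 3.** We estimate the covariance of the parameters and the iterates.

Put

$$Z_t=\operatorname{Av}_t\beta_n(x_{n+1}-m_{t+1}),\qquad\bar Z_t=\operatorname{Av}_tn^{-b}(x_{n+1}-m_{t+1}),$$

$$\Xi_t=\sup_{q\in C}\big\|\operatorname{Av}_t\sigma_nn^{-c}(x_{n+1}-q)\big\|.$$

Thus $\|Z_t-\bar Z_t\|\le\Xi_t$.

Let $\bar\sigma$ be the mean of $\sigma_t,\dots,\sigma_{t+h-1}$. By (10), $h|\bar\sigma|\lesssim\sqrt{h\log\nu}$. So the numbers $\theta_j=\sigma_{t+j}-\bar\sigma$ satisfy the hypotheses of Lemma 5 with $B\lesssim\sqrt{h\log\nu}$. Apply that lemma to $R_t$ and $y_i=x_{t+i}$, using (22) and (25). For all $q\in C$ we obtain

$$\Big\|\frac1h\sum_{n=t}^{t+h-1}\sigma_n(x_{n+1}-q)\Big\|^2\lesssim\Big(\frac1h+\sqrt h\,X_t\Big)\log\nu\lesssim h^2\varepsilon X_t\log\nu.$$

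The last inequality uses $X_t\ge\varepsilon\ge h^{-3/2}$.

Replacing $n^{-c}$ by $t^{-c}$ on $J_t$ costs $O(h\delta/\nu)$. If $t,t+h\in\mathcal I$, we apply the estimate above to both halves of $J_t$ and get

$$\Xi_t\lesssim h\delta\sqrt{\log\nu}\,\big(\sqrt{\varepsilon X_t}+\sqrt{\varepsilon X_{t+h}}\big).$$

For the last $h$ elements of $\mathcal I$ we use $\Xi_t\lesssim\delta$. By (20),

$$\sum_{t\in\mathcal I}\Xi_t=o(\sqrt{\mathcal X}).\tag{26}$$

For the smooth part we claim that, for every interval $J\subset\mathcal I$,

$$\|\bar Z_t\|\lesssim h\beta/\nu,\qquad\Big\|\sum_{t\in J}\bar Z_t\Big\|\lesssim h^2\beta/\nu=o(1).\tag{27}$$

The first bound follows from $\bar Z_t=\operatorname{Av}_t\big[(n^{-b}-\operatorname{Av}_tn^{-b})x_{n+1}\big]$.

For the second, consider the coefficient of $x_{n+1}$ in the sum. If all $2h$ windows containing $n$ occur, this coefficient is $n^{-b}$ minus a symmetric average of the numbers $(n+r)^{-b}$, $|r|<2h$. It is then $O(h^2\beta/\nu^2)$, and there are $O(\nu)$ such $n$. At most $4h$ other coefficients are nonzero, and each is $O(h\beta/\nu)$. This proves (27).

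**Step 4.** We show that $\mathcal X=O(1)$.

Let $p\in F$ and $v\in N_F(p)$ with $\|v\|=O(1)$. By (8) and (24),

$$\operatorname{Av}_t\beta_n\langle v,x_{n+1}-p\rangle=\langle v,Z_t\rangle+(\operatorname{Av}_t\beta_n)\langle v,m_{t+1}-p\rangle\le\langle v,Z_t\rangle+O(\beta\sqrt{X_t}).\tag{28}$$

Since $R_nx^*=x^*+\beta_nv^*$, (21) gives

$$D_{R_n}(x_n,x^*)=\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2+2\beta_n\langle v^*,x_{n+1}-x^*\rangle+O(\varepsilon).\tag{29}$$

Similarly, $D_{R_n}(x_n,m_t)=\|x_n-m_t\|^2-\|x_{n+1}-R_nm_t\|^2+O(\varepsilon)$. Expand the second square about $m_{t+1}$. By (22) and (24),

$$R_nm_t=L_tm_t+\beta_n(S-L_t)m_t+O(\sqrt{\varepsilon X_t}).$$

As $\operatorname{Av}_t(x_{n+1}-m_{t+1})=0$, we obtain

$$\begin{aligned}&\operatorname{Av}_t\big[D_{R_n}(x_n,m_t)+\|m_{t+1}-R_nm_t\|^2\big]\\&\quad=\operatorname{Av}_t\big[\|x_n-m_t\|^2-\|x_{n+1}-m_{t+1}\|^2\big]+2\langle Z_t,(S-L_t)m_t\rangle+O(\sqrt{\varepsilon X_t}).\end{aligned}\tag{30}$$

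By (20), (24) and (27),

$$|\langle\bar Z_t,(S-L_t)m_t-v^*\rangle|\lesssim\frac h\nu\sqrt{\beta X_t}\lesssim\sqrt{\varepsilon X_t}.$$

Let $V_t=\operatorname{Av}_t[\|x_n-m_t\|^2+\|x_n-x^*\|^2]$, which is bounded. Adding (30) to the average of (29), and using (28), we get

$$X_t\le V_t-V_{t+1}+4\langle v^*,\bar Z_t\rangle+O(\Xi_t)+O(\sqrt{\varepsilon X_t}).$$

Sum over $t\in\mathcal I$. By (26) and (27), $\mathcal X\lesssim1+\sqrt{\mathcal X}$. Hence $\mathcal X=O(1)$.

**Step 5.** For $p,v$ as in Step 4, we show that, uniformly over intervals $J\subset\mathcal I$,

$$\sum_{n\in J}\beta_n\langle v,x_{n+1}-p\rangle\le o(1),\qquad\Big\|\sum_{n\in J}\sigma_nn^{-c}(x_{n+1}-p)\Big\|=o(1).\tag{31}$$

Suppose first that $J$ has length $k\le2h$. The second sum is then $O(h\delta)=o(1)$. Let $t$ be the first element of $J$, and let $m$ be the mean of $x_n$ over $J$. By (22) and a shift of the index,

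$$0\le\frac1k\sum_{n\in J}D_{R_t}(x_n,m)=\frac1k\sum_{n\in J}\big(\|x_n-m\|^2-\|x_n-R_tm\|^2\big)+O(1/k)=-\|m-R_tm\|^2+O(1/k).$$

So $d(m,F)\lesssim k^{-1/2}+\beta$ by (4). The first sum in (31) equals $k\beta_t\langle v,m-p\rangle+o(1)$. By (8), it is at most $O(\beta\sqrt h+\beta^2h)+o(1)=o(1)$.

Now let $J$ be arbitrary. For each residue class modulo $2h$, split $J$ into the windows $J_t\subset J$ with $t$ in that class and at most two shorter intervals. Average over the $2h$ classes. By the case just treated and (28), the first sum in (31) is at most

$$o(1)+\sum_{t:\,J_t\subset J}\big[\langle v,\bar Z_t\rangle+O(\Xi_t)+O(\beta\sqrt{X_t})\big].$$

This is $o(1)$ by (26), (27), Step 4 and $\beta^2=o(\varepsilon)$. The same splitting bounds the second quantity in (31) by $o(1)+\sum_{t\in\mathcal I}\Xi_t=o(1)$.

**Step 6.** We prove that $x_n\to x^*$.

Let $\Phi=f-S$ for algorithm (2), and $\Phi=f-I$ for algorithm (3). Apply Lemma 2 with $\mu=\varepsilon/(\beta-\varepsilon)$ or $\mu=\varepsilon/\beta$, respectively. It gives $p\in F$, depending on $\nu$, such that $p\to x^*$ and

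$$v:=Sp-p+(\varepsilon/\beta)\Phi(p)\in N_F(p).$$

Put $E_n=\|x_n-p\|^2$ and $\kappa=(1-\rho)/2$. We claim that

$$E_{n+1}\le(1-\kappa\varepsilon_n)E_n+2\langle\beta_n(Sp-p)+\varepsilon_n\Phi(p),x_{n+1}-p\rangle+e_n,\tag{32}$$

where $\sum_{n\in J}e_n=o(1)$ uniformly over intervals $J\subset\mathcal I$.

For (2), let $G_nx_n$ be the argument of $P_C$. The mapping $G_n$ is a $(1-2\kappa\varepsilon_n)$-contraction, and $G_np-p=\beta_n(Sp-p)+\varepsilon_n\Phi(p)$. The projection inequality $E_{n+1}\le\langle G_nx_n-p,x_{n+1}-p\rangle$ gives (32) with $e_n=0$.

For (3), let $y_n=P_C[\varepsilon_nf(x_n)+(1-\varepsilon_n)x_n]$. Then

$$E_{n+1}\le\beta_nE_n+(1-\beta_n)\|y_n-p\|^2+2\beta_n\langle Sp-p,x_{n+1}-p\rangle,$$

$$\|y_n-p\|^2\le(1-4\kappa\varepsilon_n)E_n+2\varepsilon_n\langle\Phi(p),x_n-p\rangle+O(\varepsilon^2).$$

So (32) holds with $e_n=2\varepsilon_n\langle\Phi(p),x_n-x_{n+1}\rangle+O(\beta\varepsilon)$. Summation by parts gives the claim about $e_n$.

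Fix $\tau\in(0,1]$. For $\nu\le n\le\nu+\tau/\varepsilon$ we have $n/\nu\le1+\tau$, and hence

$$\beta_n(Sp-p)+\varepsilon_n\Phi(p)=\beta_nv-(\varepsilon/\beta)\sigma_nn^{-c}\Phi(p)+O(\tau\varepsilon).$$

By (31), inequality (32) becomes $E_{n+1}\le(1-\kappa\varepsilon_n)E_n+r_n$, where $\sum_{n\in J}r_n\le M\tau^2+o(1)$ on every subinterval of this range. Here $M$ does not depend on $\tau$.

When we iterate, the weights of the $r_j$ increase to $1$. Their weighted sum is therefore a convex combination of sums over intervals. Since $p\to x^*$,

$$\|x_n-x^*\|^2\le\|x_\nu-x^*\|^2\prod_{j=\nu}^{n-1}(1-\kappa\varepsilon_j)+M\tau^2+o(1)$$

for $\nu\le n\le\nu':=\nu+\lceil\tau/\varepsilon\rceil$. At $n=\nu'$ the product is at most $\exp(-\kappa\tau/2)$. Repeating the step $\nu\mapsto\nu'$ gives

$$\limsup_{n\to\infty}\|x_n-x^*\|^2\le\frac{M\tau^2}{1-\exp(-\kappa\tau/2)}+M\tau^2.$$

Let $\tau\to0$. The last sentence of the theorem follows from Lemma 4. □

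The restrictions on $a$ and $b$ are also necessary, so the two theorems give a classification.

**Corollary 9** *In (7), let $\{\sigma_n\}$ be a noise sequence and let $c\ne2a/3$. For either algorithm, the parameters are almost surely admissible if*

$$a\le1,\qquad b>a/2,\qquad c>2a/3.$$

*Otherwise they are almost surely not admissible.*

**Proof:** By Theorems 6 and 8, two cases remain. In both we take $f=0$ and $T_k=T$.

If $a>1$, take $C=[0,1]$, $S=T=I$ and $x_{n_0}=1$. Then $x_n\ge\prod_{j\ge n_0}(1-\varepsilon_j)>0$, while $x^*=0$.

If $2b\le a\le1$, take $C=[0,1]^2$ and $\varphi(s,y)=y^2/(1+s)$. The Hessian of $\varphi$ has eigenvalues in $[0,4]$, so $T=P_C(I-\frac14\nabla\varphi)$ is nonexpansive. Explicitly,

$$T(s,y)=\Big(\min\Big\{1,\ s+\frac{y^2}{4(1+s)^2}\Big\},\ y-\frac y{2(1+s)}\Big).$$

Thus $F=[0,1]\times\{0\}$, and (4) holds with $\gamma=\frac14$. For $S(s,y)=(s,1)$ we have $\Omega=F$ and $x^*=0$.

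The iterates $(s_n,y_n)$ satisfy $y_{n+1}\ge\beta_n-\varepsilon_n$. If they tended to $0$, then for some $\kappa_1>0$ and all large $n$,

$$s_{n+1}-s_n\ge\kappa_1n^{-2b}-\varepsilon_ns_n\ge\tfrac12\kappa_1n^{-2b}.$$

This is impossible, because $2b\le1$. □

Finally, we prove the other two rows of the table in Section 1.

**Proposition 10** *Let $a/2<b<a\le1$ and $c\ge b$, and consider either algorithm.*

*(i) For a noise sequence, a fixed regular problem, a fixed $f$ and a fixed starting point, $x_n\to x^*$ almost surely.*

*(ii) The parameters (7) are admissible for every $\{\sigma_n\}\subset[-\frac12,\frac12]$ if and only if $c>a$.*

**Proof:** Let $x_n^0$ be the iterates for $\sigma_n\equiv0$. They do not depend on $c$, so they converge to $x^*$ by Theorem 8. Apart from the outer projection in (2), both updates are affine in $\beta_n$. Hence, for large $n$,

$$\|x_{n+1}-x_{n+1}^0\|\le\|z_n+\sigma_nn^{-c}z_n'\|,\qquad\|z_n\|\le(1-\kappa\varepsilon_n)\|x_n-x_n^0\|,\tag{33}$$

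where $z_n$ and $z_n'$ are bounded and depend only on the $\sigma_j$ with $j<n$.

(i) Let $\Delta_n=\|x_n-x_n^0\|^2$. By (33),

$$\Delta_{n+1}\le(1-\kappa\varepsilon_n)\Delta_n+2\sigma_nn^{-c}\langle z_n,z_n'\rangle+O(n^{-2c}).$$

Put $\pi_{jn}=\prod_{i=j+1}^n(1-\kappa\varepsilon_i)$, which tends to zero for fixed $j$. Induction gives $\sum_{j\le n}\pi_{jn}j^{-2c}=O(n^{-\zeta})$ for $0<\zeta<\min\{\kappa,2c-a\}$. By Lemma 3(i) and the Borel–Cantelli lemma, $\sum_j\pi_{jn}\sigma_jj^{-c}\langle z_j,z_j'\rangle\to0$ almost surely. So $\Delta_n\to0$.

(ii) If $c>a$, then (33) gives $\|x_{n+1}-x_{n+1}^0\|\le(1-\kappa\varepsilon_n)\|x_n-x_n^0\|+o(\varepsilon_n)$. Since $\sum\varepsilon_n=\infty$, we get $x_n-x_n^0\to0$.

If $c\le a$, we use the familiar resonance with a reflection. Take $\sigma_n=(-1)^n/2$, $C=[-2,2]$, $T_kx=-x$, $Sx=P_C(1-x)$ and $f=0$. Then $x^*=0$. If $x_n\to0$, then

$$x_{n+1}+x_n=\beta_n-\iota\varepsilon_n+o(\varepsilon_n),$$

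with $\iota=1$ for (2) and $\iota=0$ for (3). Multiply by $(-1)^n$ and sum. The left side telescopes and stays bounded. The right side is a convergent series plus $\sum(\frac12+o(1))n^{-c}$, which diverges. This is a contradiction. □

**Remark 11** *(1) Up to a shift of the index, the sample parameters of [1, Remark 8] have $a=9/20$ and $b=1/4$. Condition (6) permits noise only for $c>19/20$, whereas the true threshold is $3/10$. For $1/4<c<3/10$ we still have $\beta_n\sim n^{-1/4}$. The problem of Theorem 6 then satisfies every hypothesis of [1] except the second condition in (6), yet the algorithms select the wrong solution.*

*(2) For multiplicative noise, that is $c=b$, and $3b\ne2a$, Corollary 9 replaces the requirement $\beta_n^2/\varepsilon_n\to0$ by $\beta_n^3/\varepsilon_n^2\to0$. In the notation $\alpha_n=\varepsilon_n/\beta_n$ of [1, Theorem 7], the condition $\beta_n/\alpha_n\to0$ becomes $\beta_n/\alpha_n^2\to0$.*

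*(3) We do not decide the case $c=2a/3$. The example of Theorem 6 is infinite-dimensional, and we do not know the threshold when only finite-dimensional problems are allowed.*
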